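# A SHORT PROOF OF CONVERGENCE IN PERFORMATIVE MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In performative multi-objective optimization, a learner balances several losses on data that respond to the deployed model. The main theorem of the paper introducing this problem states that, under strong convexity and a contraction condition, multi-gradient descent (MGD) and its proximal variant (PMGD) converge linearly to a unique performative Pareto stationary (PPS) point. Its proof tracks the model and multiplier errors jointly. We give a shorter proof that uses no recursion for the multiplier. Projected gradient descent with any fixed weights is a contraction whose fixed point is PPS. There is only one PPS point, so all these contractions share their fixed point, and every run of MGD or PMGD is a composition of them. The proof uses only Banach's theorem and Euclidean projection. It also improves the rate to that of fixed-weight descent, independently of the proximal parameter.

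## 1 INTRODUCTION

A deployed predictor can change the population on which it is later evaluated. Performative prediction describes this by a distribution $D(\theta)$ that depends on the model $\theta$ (Perdomo et al., 2020). With one strongly convex loss and weak feedback, repeated gradient descent is a contraction, and its limit is a **performative stable** point.

Anonymous (2026), cited below as [A], extends this setting to several losses. Each step combines their gradients using a multiplier in the simplex, and the multiplier is recomputed after every deployment. The central result, [A, Thm. 4.5], gives linear convergence despite this *multiplier drift*. A companion result, [A, Thm. 4.7], gives convergence of the multiplier under a stronger curvature assumption.

The apparent difficulty is that the model and the multiplier each perturb the other. The proof in [A] obtains a PPS point from the theorems of Berge and Kakutani. It then derives two coupled error recursions and combines them in a Perron–Frobenius norm.

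Our argument starts from the observation that **contractions with a common fixed point can be composed in any order**. Under the hypotheses of [A], the projected fixed-weight updates have such a point, so the evolution of the multiplier need not be analyzed. Additional related work is in Appendix A. The contributions are:

- A three-step proof of [A, Thm. 4.5] that treats MGD and PMGD together, with a rate at least as fast as the original one (Sec. 4.1; proof in Appendix C.2).
- A derivation of [A, Thm. 4.7] as an immediate corollary (Sec. 4.2).
- A description of the scope of these theorems. If PMGD with a positive proximal parameter preserves the state space, the hypotheses force all objective gradients to vanish at one point (Sec. 4.2).

## 2 PROBLEM SETUP

Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex. Let $m\ge2$, and let $\Delta_m$ be the probability simplex. Vector norms are Euclidean and matrix norms are operator norms. For losses $\ell_1,\dots,\ell_m$, the *decoupled gradients* and their matrices are

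$$g_i(\theta):=\mathbb E_{Z\sim D(\theta)}[\nabla_\theta\ell_i(\theta;Z)],\qquad G(\theta):=[g_1(\theta),\dots,g_m(\theta)],\qquad H(\theta):=G(\theta)^\top G(\theta).$$

The *multi-gradient direction* $d(\theta)$ minimizes $\max_i\langle g_i(\theta),d\rangle+\frac12\|d\|^2$ over $d\in\mathbb R^d$. It has a classical dual description (Fliege & Svaiter, 2000; Désidéri, 2012).

**Proposition 2.1 (Dual formulation).** *If $\nu$ minimizes $\|G(\theta)\nu\|$ over $\Delta_m$, then $d(\theta)=-G(\theta)\nu$.*

**Definition 2.2 (PPS points).** A point $\theta\in\Theta$ is *performative Pareto stationary* if $d(\theta)=0$. Equivalently, its set of *certifying multipliers*
$$\mathcal F(\theta):=\{\lambda\in\Delta_m: G(\theta)\lambda=0\}$$
is nonempty. We write $\mathcal S$ for the set of PPS points and $\mathcal M:=\{(\theta,\lambda):\theta\in\Theta,\ \lambda\in\mathcal F(\theta)\}$.

The definition of $\mathcal M$ in [A] also asks that $\lambda$ minimize $\|G(\theta)\lambda\|$. This is automatic when $G(\theta)\lambda=0$.

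## 3 (PROXIMAL) MULTI-GRADIENT DESCENT

Fix a stepsize $\eta>0$. For $w\in\Delta_m$, define the *fixed-weight update*
$$U_w(\theta):=\theta-\eta G(\theta)w .$$

**Algorithm (MGD and PMGD).** Given $\tau\ge0$ and $(\theta_0,\lambda_0)\in\Theta\times\Delta_m$, iterate

$$\lambda_{t+1}\in\operatorname*{arg\,min}_{\nu\in\Delta_m}\Big\{\tfrac12\|G(\theta_t)\nu\|^2+\tfrac\tau2\|\nu-\lambda_t\|^2\Big\},\qquad \theta_{t+1}=U_{\lambda_{t+1}}(\theta_t). \tag{1}$$

This is PMGD. By Proposition 2.1, the case $\tau=0$ is MGD.

The algorithm has no projection step, so [A] assumes that its updates stay in $\Theta$. The formal version is the self-map hypothesis of [A, Lemma E.2], with which the proof of [A, Thm. 4.5] begins. We need it for only one value of the proximal parameter.

**Assumption 3.1 (Invariance).** *For some $\tau_0\ge0$, the update (1) with $\tau=\tau_0$ maps $\Theta\times\Delta_m$ into itself.*

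## 4 STRONGLY CONVEX CONVERGENCE ANALYSIS

The following collects Assumptions 3.2, 3.3, 4.1 and 4.2 of [A].

**Assumption 4.1 (Regularity).** *Each $\ell_i(\cdot;z)$ is $\mu_i$-strongly convex, and $\nabla_\theta\ell_i(\theta;z)$ is $L_i$-Lipschitz in $\theta$ and in $z$. Moreover, $W_1(D(\theta),D(\theta'))\le\varepsilon\|\theta-\theta'\|$ on $\Theta$, where $\varepsilon<\min_i\mu_i/L_i$.*

We use the constants of [A]:
$$\alpha:=\min_i(\mu_i-\varepsilon L_i),\qquad \Gamma:=(1+\varepsilon)\max_iL_i,\qquad G_\infty:=\sup_{\theta\in\Theta}\max_i\|g_i(\theta)\|,$$
$$r:=\sqrt{1-2\eta\alpha+\eta^2\Gamma^2},\qquad c:=\eta\sqrt m\,G_\infty .$$
Let $L_H$ be any Lipschitz constant of $H$ on $\Theta$. Assumption 4.1 enters through one standard estimate (Lemma C.1): for all $\theta,\theta'\in\Theta$ and $w,w'\in\Delta_m$,

$$\|U_w(\theta)-U_{w'}(\theta')\|\le r\|\theta-\theta'\|+c\|w-w'\|. \tag{2}$$

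### 4.1 Convergence under transverse multiplier curvature

**Assumption 4.2 (Transverse curvature; [A, Assumption 4.4]).** *There is $\sigma>0$ with the following property. If $\bar\theta\in\mathcal S$, $\lambda\in\Delta_m$, and $\bar\lambda$ is the point of $\mathcal F(\bar\theta)$ nearest to $\lambda$, then*
$$(\lambda-\bar\lambda)^\top H(\bar\theta)(\lambda-\bar\lambda)\ge\sigma\|\lambda-\bar\lambda\|^2 .$$

Since $G(\bar\theta)\bar\lambda=0$, this says that $\|G(\bar\theta)\lambda\|\ge\sqrt\sigma\,\operatorname{dist}(\lambda,\mathcal F(\bar\theta))$. The rate in [A] is the spectral radius of

$$A_\tau:=\begin{pmatrix}r+cp&cq\\ p&q\end{pmatrix},\qquad p:=\frac{L_H}{\sigma+\tau},\qquad q:=\frac{\tau}{\sigma+\tau}.$$

**Theorem 4.3 (Model convergence).** *Let Assumptions 3.1, 4.1 and 4.2 hold, and suppose that*
$$r+cL_H/\sigma<1. \tag{3}$$

(i) *There is exactly one PPS point $\theta^\star$.*

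(ii) *For every $\tau\ge0$, every run of (1) in $\Theta$ satisfies, for $t\ge1$,*
$$\|\theta_t-\theta^\star\|\le r^t\|\theta_0-\theta^\star\|,\qquad \operatorname{dist}(\lambda_t,\mathcal F(\theta^\star))\le\frac{2r^t}{\eta\sqrt\sigma}\|\theta_0-\theta^\star\| .$$

(iii) *For every $\tau\ge0$ we have $r\le\rho(A_\tau)<1$. Also $\rho(A_0)=r+cL_H/\sigma$.*

By (i), $\mathcal M=\{\theta^\star\}\times\mathcal F(\theta^\star)$. Hence MGD and PMGD have the same limit, and both $\|\theta_t-\theta^\star\|$ and $\operatorname{dist}((\theta_t,\lambda_t),\mathcal M)$ are $\mathcal O(\rho(A_\tau)^t)$. The certifying multiplier is not required to be unique. These are all the assertions of [A, Thm. 4.5]. The matrix $A_\tau$ plays no role in proving (i) or (ii), and appears only so that the rates can be compared.

### 4.2 Convergence under uniform multiplier curvature

**Assumption 4.4 (Uniform curvature; [A, Assumption 4.6]).** *There is $\sigma>0$ such that $u^\top H(\theta)u\ge\sigma\|u\|^2$ whenever $\theta\in\Theta$ and $\mathbf 1^\top u=0$.*

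**Corollary 4.5 (Joint convergence; [A, Thm. 4.7]).** *Let Assumptions 3.1, 4.1 and 4.4 hold, together with (3). Then (1) has a unique fixed point $(\theta^\star,\lambda^\star)$, which does not depend on $\tau\ge0$, and $\theta^\star$ is PPS. Every run in $\Theta$ satisfies*
$$\|\theta_t-\theta^\star\|+\|\lambda_t-\lambda^\star\|=\mathcal O(r^t),$$
*and Theorem 4.3(iii) holds.*

The proof of Theorem 4.3 also shows how restrictive its hypotheses are.

**Proposition 4.6 (Common zero).** *Let Assumption 4.1 hold with $r<1$, and let Assumption 3.1 hold with $\tau_0>0$. Then Assumption 4.2 and (3) hold for some $\sigma$ if and only if $g_1,\dots,g_m$ have a common zero in $\Theta$. In particular, Assumption 4.4 and (3) cannot hold together.*

So if PMGD with $\tau>0$ is a self-map, [A, Thm. 4.5] covers only objectives that do not conflict at the limit, and the hypotheses of [A, Thm. 4.7] cannot be met. If only MGD is assumed to be a self-map, conflicting objectives can occur (Appendix B). Our proof covers both cases.

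## 5 CONCLUSION

The linear convergence of MGD and PMGD in [A] follows from uniqueness of the PPS point. Uniqueness gives all projected fixed-weight updates the same fixed point, after which the choice of multipliers does not affect the bound. Extending linear convergence to a nontrivial set of PPS points requires hypotheses other than (3).

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

## REFERENCES

[A] Anonymous. Performative multi-objective optimization. Under review at ICLR 2027, 2026.

V. Cevher and B. C. Vũ. On the linear convergence of the stochastic gradient method with constant step-size. arXiv:1712.01906, 2017.

J. Cutler, M. Díaz, and D. Drusvyatskiy. Stochastic approximation with decision-dependent distributions: Asymptotic normality and optimality. arXiv:2207.04173, 2022.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.

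K. Fan. Extensions of two fixed point theorems of F. E. Browder. *Mathematische Zeitschrift*, 112:234–240, 1969.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

B. R. Halpern and G. M. Bergman. A fixed-point theorem for inward and outward maps. *Transactions of the AMS*, 130:353–358, 1968.

G. M. Lee, D. S. Kim, B. S. Lee, and N. D. Yen. Vector variational inequality as a tool for studying vector optimization problems. *Nonlinear Analysis*, 34:745–765, 1998.

J.-L. Lions and G. Stampacchia. Variational inequalities. *Communications on Pure and Applied Mathematics*, 20:493–519, 1967.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In *ICML*, 2018.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

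M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

B. F. Svaiter. Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402, 2018.

## A RELATED WORK

**Performative prediction.** Perdomo et al. (2020) proved contraction of repeated gradient descent for one loss. Cutler et al. (2022) treat stable points through strongly monotone variational inequalities. The closest work is [A], which contains the only earlier proof of its Theorems 4.5 and 4.7 that we know. We reuse two of its ideas and prove both in full. Lemma C.1 is the standard calculation in [A, Lemmas E.3–E.4]. Step 2 of our proof is the uniqueness argument of [A], with its estimates (12)–(13) reduced to the case of two stationary points and $\tau=0$.

**Multi-objective optimization.** The multi-gradient direction is developed by Fliege & Svaiter (2000) and Désidéri (2012). For smooth objectives it is in general only Hölder continuous (Svaiter, 2018), which is an obstacle to proving directly that MGD is a contraction. Lee et al. (1998) study strongly monotone vector variational inequalities through their fixed-weight scalarizations. Step 1 uses the same family of problems.

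**Projections and common fixed points.** Solving a strongly monotone variational inequality by a projected contraction is classical (Lions & Stampacchia, 1967). Using a boundary condition to obtain a true fixed point is the theme of the theory of inward maps (Halpern & Bergman, 1968; Fan, 1969). Step 1 adapts this device. The mechanism of Step 3 is familiar from stochastic gradient descent on losses with a common minimizer (Schmidt & Le Roux, 2013; Ma et al., 2018). Cevher & Vũ (2017) prove a necessity result in that setting, similar in spirit to Proposition 4.6.

What this paper adds is the observation that the hypotheses of [A] themselves produce a common fixed point, which makes the coupled analysis unnecessary.

## B DISCUSSION

**Why the projection is needed.** Let $\Theta=\{0\}\times[-\frac14,\frac14]$ and $\ell_{1,2}(\theta)=\frac12\|\theta\pm(1,0)\|^2$. Let $D$ be constant, so that $\varepsilon$ may be arbitrarily small, and take $\eta=\frac12$. At $\theta=(0,y)$ the gradients are $(\pm1,y)$. MGD sends $y$ to $y/2$, so Assumption 3.1 holds with $\tau_0=0$.

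Assumption 4.4 holds with $\sigma=2$, and we have $L_H=1$ and $c=\sqrt{34}/8$. As $\varepsilon\to0$, the left side of (3) tends to $\frac12+\sqrt{34}/16<1$. Thus Theorem 4.3 and Corollary 4.5 apply, although the two gradients at $\theta^\star=0$ are nonzero and opposite. The maps $U_w$ have no common fixed point here, but their projections onto $\Theta$ do.

**Limitations.** Like the existence proof in [A], our proof uses invariance as a property of the update map, and not merely of one trajectory. We do not revisit the nonconvex bound [A, Thm. 3.4], which is an independent telescoping argument.

## C PROOFS

We use two textbook facts. First, a contraction of a nonempty closed subset of $\mathbb R^d$ into itself has a unique fixed point (Banach). Second, the Euclidean projection $P$ onto $\Theta$ is $1$-Lipschitz and satisfies

$$\langle x-Px,\ \theta-Px\rangle\le0\qquad\text{for all }x\in\mathbb R^d,\ \theta\in\Theta. \tag{4}$$

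### C.1 Proof of Proposition 2.1

*Proof.* Put $v=G(\theta)\nu$ and $\phi(d)=\max_i\langle g_i(\theta),d\rangle+\frac12\|d\|^2$. Since $v$ is the point of least norm in the convex hull of the gradients, $\langle g_i(\theta),v\rangle\ge\|v\|^2$ for all $i$. Hence $\phi(-v)\le-\frac12\|v\|^2$. A maximum is at least an average, so every $d$ satisfies
$$\phi(d)\ge\langle v,d\rangle+\tfrac12\|d\|^2=\tfrac12\|d+v\|^2-\tfrac12\|v\|^2 .$$
Thus $-v$ is the unique minimizer of $\phi$. □

### C.2 Proof of Theorem 4.3

*Proof.* By (2) and (3), for each $w\in\Delta_m$ the map $P\circ U_w:\Theta\to\Theta$ is a contraction with factor $r<1$. Let $\theta_w$ be its fixed point.

**Step 1: every $\theta_w$ is PPS.** Write $G=G(\theta_w)$. Take one step of (1), with parameter $\tau_0$, from the state $(\theta_w,w)$, and let $\nu$ be the new multiplier. By Assumption 3.1, $U_\nu(\theta_w)\in\Theta$. Applying (4) with $x=U_w(\theta_w)$ and $\theta=U_\nu(\theta_w)$ gives $\eta^2\langle Gw,G\nu\rangle\le0$.

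The objective in (1) has nonnegative derivative at its minimizer $\nu$ in the direction $w-\nu$. This gives the first inequality in

$$\|G\nu\|^2+\tau_0\|\nu-w\|^2\le\langle Gw,G\nu\rangle\le0. \tag{5}$$

Hence $G\nu=0$, so $\theta_w\in\mathcal S$.

**Step 2: there is only one PPS point.** Let $\theta,\bar\theta\in\mathcal S$ and $\lambda\in\mathcal F(\theta)$. Let $\bar\lambda$ be the point of $\mathcal F(\bar\theta)$ nearest to $\lambda$, and put $u=\lambda-\bar\lambda$. We have $H(\theta)\lambda=H(\bar\theta)\bar\lambda=0$ and $\|\lambda\|\le1$. Assumption 4.2 therefore gives
$$\sigma\|u\|^2\le u^\top H(\bar\theta)u=u^\top\big(H(\bar\theta)-H(\theta)\big)\lambda\le L_H\|\theta-\bar\theta\|\,\|u\| .$$
So $\|u\|\le(L_H/\sigma)\|\theta-\bar\theta\|$, and by (2),
$$\|\theta-\bar\theta\|=\|U_\lambda(\theta)-U_{\bar\lambda}(\bar\theta)\|\le(r+cL_H/\sigma)\|\theta-\bar\theta\| .$$
Condition (3) forces $\theta=\bar\theta$. Together with Step 1, this proves (i) and shows that **$\theta_w=\theta^\star$ for every $w\in\Delta_m$**.

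**Step 3: compose the contractions.** Fix $t\ge1$ and write $w=\lambda_t$. Since $\theta_t=U_w(\theta_{t-1})$ lies in $\Theta$,
$$\|\theta_t-\theta^\star\|=\|PU_w(\theta_{t-1})-PU_w(\theta^\star)\|\le r\|\theta_{t-1}-\theta^\star\| .$$
Iterating gives the first bound in (ii). By this inequality and (2), both $\theta^\star$ and $U_w(\theta^\star)$ lie within $r\|\theta_{t-1}-\theta^\star\|$ of $\theta_t$. Assumption 4.2 then gives the second bound:
$$\eta\sqrt\sigma\,\operatorname{dist}(w,\mathcal F(\theta^\star))\le\eta\|G(\theta^\star)w\|=\|\theta^\star-U_w(\theta^\star)\|\le2r^t\|\theta_0-\theta^\star\| .$$

**Comparison of rates.** The characteristic polynomial of $A_\tau$ is $\chi(z)=(z-r)(z-q)-cpz$. It satisfies
$$\chi(r)=-cpr\le0,\qquad \chi(1)=\frac{(1-r)\sigma-cL_H}{\sigma+\tau}>0 .$$
Its roots are therefore real, and the larger one lies in $[r,1)$. Their sum $r+cp+q$ is nonnegative, so the larger root is $\rho(A_\tau)$. For $\tau=0$ the roots are $0$ and $r+cL_H/\sigma$. This proves (iii). □

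### C.3 Proof of Corollary 4.5

*Proof.* The difference $u$ of two points of $\Delta_m$ satisfies $\mathbf 1^\top u=0$. So Assumption 4.4 implies Assumption 4.2 with the same $\sigma$, and Theorem 4.3 applies. If both points lie in $\mathcal F(\theta^\star)$, then $H(\theta^\star)u=0$, and hence $u=0$. Thus $\mathcal M=\{(\theta^\star,\lambda^\star)\}$, and Theorem 4.3(ii) gives the rate.

A fixed point of (1) satisfies $G(\theta)\lambda=0$, so it lies in $\mathcal M$. Conversely, at $(\theta^\star,\lambda^\star)$ the nonnegative objective in (1) vanishes exactly at $\nu=\lambda^\star$. This state is therefore fixed for every $\tau\ge0$. □

### C.4 Proof of Proposition 4.6

*Proof.* Suppose Assumption 4.2 and (3) hold. Since $\tau_0>0$, inequality (5) gives $\nu=w$ as well as $G\nu=0$. Hence $G(\theta^\star)w=0$ for every $w\in\Delta_m$, which means $G(\theta^\star)=0$.

Conversely, suppose $G(\theta^\star)=0$ for some $\theta^\star\in\Theta$. If $(\theta,\lambda)\in\mathcal M$, then $U_\lambda$ fixes both $\theta$ and $\theta^\star$. By (2) and $r<1$, the two points coincide. So $\mathcal S=\{\theta^\star\}$ and $\mathcal F(\theta^\star)=\Delta_m$. Assumption 4.2 then holds for every $\sigma>0$, and (3) holds for large $\sigma$.

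Finally, Assumption 4.4 implies Assumption 4.2. With (3) it would give $H(\theta^\star)=0$, which contradicts Assumption 4.4 because $m\ge2$. □

### C.5 Auxiliary lemma

**Lemma C.1.** *Under Assumption 4.1, $G_\infty$ is finite, $H$ is Lipschitz on $\Theta$, and (2) holds.*

*Proof.* Put $h=\theta-\theta'$ and write $g_i(\theta)-g_i(\theta')=a_i+b_i$, where
$$a_i=\mathbb E_{Z\sim D(\theta)}\big[\nabla\ell_i(\theta;Z)-\nabla\ell_i(\theta';Z)\big],\qquad b_i=\mathbb E\big[\nabla\ell_i(\theta';Z)-\nabla\ell_i(\theta';Z')\big],$$
and $(Z,Z')$ is any coupling of $D(\theta)$ and $D(\theta')$. Strong convexity and smoothness give $\langle a_i,h\rangle\ge\mu_i\|h\|^2$ and $\|a_i\|\le L_i\|h\|$. Taking the infimum over couplings gives $\|b_i\|\le L_iW_1(D(\theta),D(\theta'))\le\varepsilon L_i\|h\|$.

Averaging over $i$ with weights $w$, the vector $v=(G(\theta)-G(\theta'))w$ satisfies $\langle v,h\rangle\ge\alpha\|h\|^2$ and $\|v\|\le\Gamma\|h\|$. In particular, $G$ is Lipschitz on the compact set $\Theta$. It is therefore bounded, and $H$ is Lipschitz. Moreover,
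$$\|U_w(\theta)-U_w(\theta')\|^2=\|h\|^2-2\eta\langle v,h\rangle+\eta^2\|v\|^2\le r^2\|h\|^2 .$$
Since $\|G(\theta')\|\le\|G(\theta')\|_F\le\sqrt m\,G_\infty$, we also have $\|U_w(\theta')-U_{w'}(\theta')\|\le c\|w-w'\|$. The triangle inequality gives (2). □
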